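\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\GDA}{\mathrm{GDA}}
\newcommand{\CorPA}{\mathrm{CorPA}}
\newcommand{\RegPA}{\mathrm{RegPA}}
\newcommand{\VIF}{\mathrm{VIF}}

\title{Closed Forms for Relative Importance Reallocation via Dimension Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative importance (RI) measures divide the explained variance of a regression among correlated predictors. Relative Weights (RW) and the Green--Carroll--DeSarbo measure (GCD) are fast substitutes for General Dominance (GD), and each is specified by a reallocation matrix. Chang and Chen recently evaluated these two matrices, together with a GD-based benchmark, under compound symmetry. Their derivation of the benchmark inverts the correlation matrix of each sub-model, simplifies two families of increments, and evaluates a weighted sum of rational functions. We give a short proof of the full result that needs none of these steps. It uses one explicit projection and the fact that a sub-model with $s$ predictors explains a total variance of $s$ across an orthonormal basis of the predictor space. The proof shows that the three matrices are given by the first term, the last term, and the mean of a single sequence. After averaging the off-diagonal entries, this relation holds for every predictor correlation matrix. We also prove the accompanying results on the \textit{a priori bias} and the \textit{leveling problem}.
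\end{abstract}

\section{Introduction}

Relative importance (RI) analysis asks how much of the variance explained by a linear model should be credited to each predictor. For uncorrelated predictors, the squared correlations with the response answer the question. For correlated predictors, a standard answer is General Dominance (GD) \citep{budescu1993,azen2003}, which averages the gain from adding a predictor over all orders of entry. It is the measure of \citet{lindeman1980} and is the Shapley value \citep{shapley1953} of the $R^2$ game. Its definition involves every sub-model, although it can be evaluated explicitly in special cases \citep{owen2017}.

\textit{Orthogonalization-Reallocation Measures} (ORMs) avoid this enumeration. They assign importance to orthogonal predictors, usually those of \citet{johnson1966}, and pass it back through a reallocation matrix. The Green--Carroll--DeSarbo measure (GCD) \citep{green1978} uses a regression-based matrix (RegPA), and Relative Weights (RW) \citep{genizi1993,johnson2000} use a correlation-based one (CorPA). \citet{chang2025} compared both with a GD-based matrix (GDA) and found two defects. GCD can favor a predictor regardless of the response, which is the \textit{a priori bias}. RW can make importance values too similar, which is the \textit{leveling problem}.

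\citet{chang2026} put these findings on a formal basis. Their Propositions~1 and~2 trace the a priori bias to row-sums and have short proofs. Their main analytical result, Proposition~3, gives CorPA, GDA, and RegPA in closed form under compound symmetry, and both of their corollaries rest on it. Its proof, the only one we know of, obtains an off-diagonal entry of GDA through a long calculation with several cancellations. Our contributions are the following:

\begin{itemize}
\item We prove that proposition for every $p\geq3$ and every admissible correlation, positive or negative, by computing a diagonal entry instead. A dimension count supplies the harder sub-model fits from the easier ones, and the formula for GDA then follows in one line.
\item We show that the same argument relates the mean off-diagonal entries of the three matrices under an arbitrary correlation structure.
\item We prove the other two propositions and both corollaries, so that no result of \citet{chang2026} is assumed. These proofs are close to the originals, with minor shortcuts.
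\end{itemize}

The ingredients are familiar. Grouping sub-models by size underlies conditional dominance \citep{azen2003}, the averaging formula of \citet{kleinberg1986}, and the formula for the potential of \citet{hart1989}. The link between a regression coefficient and the loss from deleting a predictor is classical \citep{darlington1968}. The dimension count itself is used by \citet[Appendix~A.1]{chang2026} to compute expected importance. We also retain their reduction by symmetry and their evaluation of CorPA. What we add is the use of the dimension count to eliminate the calculation of GDA, and the derivation of RegPA from the same projection.

Section~\ref{sec:measures} fixes notation. Section~\ref{sec:results} states the results, keeping the numbering of \citet{chang2026}, and gives an example. Section~\ref{sec:discussion} compares the two derivations. All proofs are in Appendix~\ref{app:proofs}; the main one, in Appendix~\ref{app:cs}, relies only on Section~\ref{sec:measures}.

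\section{Relative Importance Measures}\label{sec:measures}

The predictors $x_1,\ldots,x_p\in\mathbb{R}^n$ are linearly independent, and they and the response $y$ are centered unit vectors. Write $X=[x_1,\ldots,x_p]$, $\Sigma=X^\top X$, and $P=\{1,\ldots,p\}$, and let $V$ be the column space of $X$. The vector of ones is $1_p$, and $J_p=1_p1_p^\top$.

\subsection{General Dominance}

For $S\subseteq P$, let $\Pi_S$ be the orthogonal projection onto the span of $\{x_k:k\in S\}$. The fit of this sub-model is $R^2_{y\cdot X_S}=y^\top\Pi_Sy$, and the GD of $x_i$ is
\begin{equation}
D_i(y,X)=\frac1p\sum_{s=0}^{p-1}\binom{p-1}{s}^{-1}
\sum_{\substack{S\subseteq P\setminus\{i\}\\ |S|=s}}
\left(R^2_{y\cdot X_{S\cup\{i\}}}-R^2_{y\cdot X_S}\right).
\label{eq:gd}
\end{equation}
Equivalently, $D_i$ is the mean increment due to $x_i$ over the $p!$ orders of entry. In each order the increments are nonnegative and add up to $R^2_{y\cdot X}$, so the same is true of $D_1,\ldots,D_p$.

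\subsection{Orthogonalization-Reallocation Measures}

An ORM is specified by an orthonormal basis $\tilde z_1,\ldots,\tilde z_p$ of $V$ and a matrix $A=(a_{ij})$. It gives $x_i$ the importance
\begin{equation}
D_{A,i}=\sum_{j=1}^p a_{ij}(\tilde z_j^\top y)^2.
\label{eq:orm}
\end{equation}

\paragraph{Orthogonalization} Except in Proposition~\ref{prop:expected}, the basis is Johnson's minimal transformation $Z=[z_1,\ldots,z_p]=X\Sigma^{-1/2}$. The correlations between $X$ and $Z$, and the coefficients for regressing $Z$ on $X$, are then
\[
(\ell_{ij})=X^\top Z=\Sigma^{1/2},
\qquad
(\gamma_{ij})=\Sigma^{-1/2}.
\]

\paragraph{Reallocation} The three matrices of interest are
\begin{equation}
\CorPA_{ij}=\frac{\ell_{ij}^2}{\sum_k\ell_{kj}^2},
\qquad
\RegPA_{ij}=\frac{\gamma_{ij}^2}{\sum_k\gamma_{kj}^2},
\qquad
\GDA_{ij}=D_i(z_j,X).
\label{eq:matrices}
\end{equation}
Each is nonnegative with unit column-sums. Since $\sum_k\ell_{kj}^2=\Sigma_{jj}=1$, the first reduces to $\CorPA_{ij}=(x_i^\top z_j)^2$.

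\paragraph{The Dimension Count} The trace of a projection is its rank. Computing the trace of $\Pi_S$ on $V$ in the basis $Z$ gives
\begin{equation}
\sum_{j=1}^pR^2_{z_j\cdot X_S}=\sum_{j=1}^pz_j^\top\Pi_Sz_j=|S|.
\label{eq:count}
\end{equation}

\section{The A Priori Bias and the Closed Forms}\label{sec:results}

We begin with the two results that connect the a priori bias to row-sums. We then state the closed forms and their consequences, extend the underlying identity to arbitrary correlations, and work through an example.

\subsection{Row-Sums and the A Priori Bias}

The bias is defined in a population model. Let $z_0\sim N_p(0,I_p)$, $\epsilon_0\sim N(0,\sigma^2)$, and $u_0$ be independent, with $u_0$ uniform on the unit sphere of $\mathbb{R}^p$. For a positive-definite correlation matrix $\Sigma$, set
\begin{equation}
x_0=\Sigma^{1/2}z_0,
\qquad
\beta_0=\Sigma^{-1/2}u_0,
\qquad
y_0=x_0^\top\beta_0+\epsilon_0=z_0^\top u_0+\epsilon_0.
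\label{eq:model}
\end{equation}
Given $\beta_0$, evaluate Eqs.~\eqref{eq:gd} and~\eqref{eq:orm} with population correlations and divide by the full-model $R^2$. Call the results $D_i(\Sigma,\beta_0)$ and $D_{A,i}(\Sigma,\beta_0)$. Expectations below are over $\beta_0$.

\begin{proposition}[Expected normalized importance]\label{prop:expected}
In the model of Eq.~\eqref{eq:model}, any ORM whose basis and matrix $A$ do not depend on the response satisfies, for every $i$,
\[
\mathbb{E}\,D_{A,i}(\Sigma,\beta_0)=\frac1p\sum_{j=1}^pa_{ij},
\qquad\text{whereas}\qquad
\mathbb{E}\,D_i(\Sigma,\beta_0)=\frac1p.
\]
\end{proposition}

Appendix~\ref{app:expected} obtains both identities from one expectation. An ORM therefore agrees with GD on average exactly when its row-sums equal one. For RegPA, the row-sums are governed by the Variance Inflation Factors $\VIF_j=(\Sigma^{-1})_{jj}$.

\begin{proposition}[Row-sums of RegPA]\label{prop:vif}
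Put $r_i=\sum_j\RegPA_{ij}$ and $w_{ij}=\gamma_{ij}^2/\VIF_i$. Each row of $(w_{ij})$ is a probability vector, and
\[
\RegPA_{ij}=\frac{\gamma_{ij}^2}{\VIF_j},
\qquad
r_i=\sum_{j=1}^pw_{ij}\frac{\VIF_i}{\VIF_j},
\qquad
\sum_{i=1}^pr_i=p.
\]
If $\VIF_k$ is maximal, then $r_k\geq1$, and $r_k>1$ if some $j$ has $\gamma_{kj}\neq0$ and $\VIF_j<\VIF_k$. When $r_k>1$, GCD gives predictor $k$ the expected normalized importance $r_k/p>1/p$, and gives some other predictor $i$ the value $r_i/p<1/p$.
\end{proposition}

See Appendix~\ref{app:vif} for the proof. The next subsection treats a family in which all VIFs coincide.

\subsection{Closed Forms under Compound Symmetry}

\begin{proposition}[Main result; \citealp{chang2026}]\label{prop:cs}
Let $p\geq3$ and $\Sigma=(1-\rho)I_p+\rho J_p$ with $-1/(p-1)<\rho<1$. Set
\[
\tau_\rho=\frac{\sqrt{1+(p-1)\rho}-\sqrt{1-\rho}}{p},
\qquad
h_\rho=1+(p-2)\rho,
\qquad
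\kappa_\rho=\frac1{p-1}\sum_{s=0}^{p-2}\frac1{1+s\rho}.
\]
Each of CorPA, GDA, and RegPA has the form $(1-p\alpha)I_p+\alpha J_p$, with off-diagonal entries $\alpha$ and diagonal entries $1-(p-1)\alpha$. The respective values of $\alpha$ are
\begin{equation}
\alpha_C=\tau_\rho^2,
\qquad
\alpha_G=\kappa_\rho\tau_\rho^2,
\qquad
\alpha_R=\tau_\rho^2/h_\rho.
\label{eq:alphas}
\end{equation}
Hence $\GDA_{ij}=\kappa_\rho\CorPA_{ij}=h_\rho\kappa_\rho\RegPA_{ij}$ for $i\neq j$, and the three matrices equal $I_p$ at $\rho=0$.
\end{proposition}

Appendix~\ref{app:cs} contains the new proof. It rests on the sequence
\begin{equation}
c_s=\frac{\tau_\rho^2}{1+(s-1)\rho},\qquad s=1,\ldots,p-1.
\label{eq:cs}
\end{equation}
A sub-model of size $s$ that omits $x_j$ explains $sc_s$ of the variance of $z_j$. By the dimension count, one that includes $x_j$ leaves $(p-s)c_s$ unexplained. Both amounts reduce the GD of $x_j$, each with weight $1/p$, so size $s$ accounts for a loss of exactly $c_s$. The other $p-1$ predictors share the total loss equally. Thus $\alpha_G$ is the mean of the sequence, while $\alpha_C$ and $\alpha_R$ turn out to be its first and last terms.

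\begin{corollary}[No a priori bias]\label{cor:nobias}
In the setting of Proposition~\ref{prop:cs}, all three matrices are doubly stochastic, and each gives every predictor the expected normalized importance $1/p$. The common VIF is $h_\rho/\{[1+(p-1)\rho](1-\rho)\}$.
\end{corollary}

This is proved in Appendix~\ref{app:nobias}. The three matrices still differ in how far they move importance toward equality. For a response with $R^2_{y\cdot X}>0$, let $\eta_j=(z_j^\top y)^2/R^2_{y\cdot X}$ and $\mu_p=1_p/p$. The normalized importance vectors are $D_C=\CorPA\,\eta$, $D_G=\GDA\,\eta$, and $D_R=\RegPA\,\eta$.

\begin{corollary}[Shrinkage toward equal importance]\label{cor:shrink}
In the setting of Proposition~\ref{prop:cs}, for $M\in\{C,G,R\}$,
\begin{equation}
D_M-\mu_p=(1-p\alpha_M)(\eta-\mu_p),
\qquad
D_C-D_G=p(\alpha_C-\alpha_G)(\mu_p-\eta),
\label{eq:shrink}
\end{equation}
and $0<1-p\alpha_M<1$ when $\rho\neq0$. If $\rho>0$, then $\alpha_R<\alpha_G<\alpha_C$ and, for every norm and every $\eta\neq\mu_p$,
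\[
\|D_C-\mu_p\|<\|D_G-\mu_p\|<\|D_R-\mu_p\|.
\]
If $\rho<0$, both chains of inequalities are reversed.
\end{corollary}

As Appendix~\ref{app:shrink} shows, the ordering holds because the mean of a monotone sequence lies between its endpoints. For positive correlation RW uses the largest term of the sequence in place of the mean, which accounts for its leveling.

\subsection{Extension to Arbitrary Correlation Structures}

Without symmetry, sub-models of the same size have different fits. We therefore replace $c_s$ by the average
\[
\bar c_s=\frac{1}{s(p-s)\binom ps}\sum_{|S|=s}\;\sum_{j\notin S}R^2_{z_j\cdot X_S},
\qquad s=1,\ldots,p-1.
\]

\begin{proposition}[Mean reallocation]\label{prop:general}
For $p\geq2$ and any positive-definite correlation matrix $\Sigma$, the mean off-diagonal entries of CorPA, GDA, and RegPA are, respectively,
\[
\bar c_1,
\qquad
\frac{\bar c_1+\cdots+\bar c_{p-1}}{p-1},
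\qquad
\bar c_{p-1}.
\]
\end{proposition}

The argument is in Appendix~\ref{app:general}. For $p=3$ the sequence has only two terms, so $\tr(\GDA)=\{\tr(\CorPA)+\tr(\RegPA)\}/2$ whatever the correlations are.

\subsection{Numerical Illustration}

Take $p=3$ and $\rho=1/2$. In the basis $Z$, the predictors are the three permutations of $(4,1,1)/\sqrt{18}$, and Eq.~\eqref{eq:cs} gives $c_1=1/18$ and $c_2=1/27$. Table~\ref{tab:example} lists the fits for the response $z_1$.

\begin{table}[ht]
\centering
\caption{Sub-model fits for $p=3$ and $\rho=1/2$.}
\label{tab:example}
\begin{tabular}{|c|c|c|c|c|}
\hline
$S$ & $\{2\}$ or $\{3\}$ & $\{1\}$ & $\{2,3\}$ & $\{1,2\}$ or $\{1,3\}$\\ \hline
$R^2_{z_1\cdot X_S}$ & $c_1=1/18$ & $1-2c_1=8/9$ & $2c_2=2/27$ & $1-c_2=26/27$\\ \hline
\end{tabular}
\end{table}

Substituting into Eq.~\eqref{eq:gd} gives
\[
\GDA_{21}=\frac13\left[\frac1{18}+\frac12\left(\frac2{27}+\frac1{54}\right)+\frac1{27}\right]=\frac5{108}=\frac{c_1+c_2}{2}.
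\]
The first column of $\Sigma^{-1/2}$ is proportional to $(5,-1,-1)$, so $\RegPA_{21}=1/27=c_2$.

\section{Discussion and Conclusion}\label{sec:discussion}

The closed forms under compound symmetry follow from one projection and a dimension count. For comparison, \citet[Appendix~A.3]{chang2026} invert the sub-model correlation matrices to find the fit of $z_j$ both without and with $x_j$. They take successive differences of each expression, identify a perfect square, and show that it does not depend on the sub-model size. They then weight the two kinds of increments, split the resulting rational summand, and sum by parts. Of these quantities, our proof computes directly only the first, the fit without $x_j$. It needs neither the inverse of a sub-model matrix nor the entries of $\Sigma^{-1}$ or $\Sigma^{-1/2}$.

Symmetry makes the sequence explicit and the off-diagonal entries equal, but the relation among their means holds without it. Proposition~\ref{prop:general} does not, however, compare individual entries. Finding conditions on $\Sigma$ under which $\bar c_s$ decreases would be a step toward describing leveling in general.

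\appendix

\section{Technical Derivations and Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:expected}}\label{app:expected}

\begin{proof}
A standardized linear combination of the predictors has the form $v^\top z_0$ with $\|v\|_2=1$. Given $u_0$, its squared correlation with $y_0$, divided by the full-model value $R^2=1/(1+\sigma^2)$, is $(v^\top u_0)^2$. For fixed $v$ this has mean $1/p$: the mean is the same for all unit vectors by rotational invariance, and the values over an orthonormal basis add up to one.

Both measures are weighted sums of such terms. For the ORM, the linear combinations are the orthogonal predictors and the weights are $a_{i1},\ldots,a_{ip}$. For GD, each increment in Eq.~\eqref{eq:gd} is the squared correlation of $y_0$ with the standardized residual of $x_{0i}$ on the predictors in $S$. That residual does not depend on $u_0$, and the weights add up to one.
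\end{proof}

\subsection{Proof of Proposition~\ref{prop:vif}}\label{app:vif}

\begin{proof}
We follow \citet{chang2026}. The matrix $(\gamma_{ij})$ is symmetric with square $\Sigma^{-1}$, so its $j$-th row and column both have squared length $\VIF_j$. Hence the rows of $(w_{ij})$ are probability vectors, and $\RegPA_{ij}=\gamma_{ij}^2/\VIF_j=w_{ij}\VIF_i/\VIF_j$. Summing over $j$ gives the formula for $r_i$. If $\VIF_k$ is maximal, then $r_k$ is a weighted mean of ratios that are at least one, and it exceeds one if a ratio above one has positive weight. Unit column-sums give $\sum_ir_i=p$, so $r_k>1$ forces some $r_i<1$. Proposition~\ref{prop:expected} converts these row-sums into the stated expectations.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cs}}\label{app:cs}

\begin{proof}
The matrix $\Sigma$ has eigenvalue $1+(p-1)\rho$ on $1_p$ and $1-\rho$ on its orthogonal complement, so
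\[
X^\top Z=\Sigma^{1/2}=\sqrt{1-\rho}\,I_p+\tau_\rho J_p.
\]
Thus $x_k^\top z_j=\tau_\rho$ for $k\neq j$, and permuting the indices preserves all inner products among the columns of $X$ and $Z$. Each matrix in Eq.~\eqref{eq:matrices} therefore has a common off-diagonal entry $\alpha$ and, by its unit column-sums, diagonal entries $1-(p-1)\alpha$. For CorPA we read off $\alpha_C=\tau_\rho^2$.

\emph{Sub-model fits.} Let $|S|=s$ with $1\leq s\leq p-1$, and let $j\notin S$. Each $x_k$ with $k\in S$ has inner product $\tau_\rho$ with $z_j$ and inner product $1+(s-1)\rho>0$ with $m=\sum_{i\in S}x_i$. Hence $\Pi_Sz_j=\tau_\rho m/[1+(s-1)\rho]$, and $z_j^\top\Pi_Sz_j=sc_s$ with $c_s$ as in Eq.~\eqref{eq:cs}. The $p-s$ indices outside $S$ thus contribute $(p-s)sc_s$ to the total $s$ in Eq.~\eqref{eq:count}. By symmetry, the $s$ indices in $S$ share the remainder equally, so
\begin{equation}
R^2_{z_j\cdot X_S}=
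\begin{cases}
sc_s, & j\notin S,\\
1-(p-s)c_s, & j\in S.
\end{cases}
\label{eq:fits}
\end{equation}
With $c_0=c_p=0$, this also covers $S=\varnothing$ and $S=P$.

\emph{GDA.} Substituting Eq.~\eqref{eq:fits} into Eq.~\eqref{eq:gd} gives
\begin{equation}
\GDA_{jj}=\frac1p\sum_{s=0}^{p-1}\bigl[1-(p-s-1)c_{s+1}-sc_s\bigr]=1-\sum_{s=1}^{p-1}c_s,
\label{eq:diag}
\end{equation}
because each of $c_1,\ldots,c_{p-1}$ is subtracted $(p-s)+s=p$ times. Hence $\alpha_G=(c_1+\cdots+c_{p-1})/(p-1)=\kappa_\rho\tau_\rho^2$.

\emph{RegPA.} Let $d=\sum_i\gamma_{ij}z_i$ be the $j$-th column of $Z\Sigma^{-1/2}$. Since $X^\top Z\Sigma^{-1/2}=I_p$, it is a nonzero normal in $V$ to the hyperplane spanned by $\{x_k:k\neq j\}$. Therefore
\begin{equation}
\RegPA_{jj}=\frac{(z_j^\top d)^2}{\|d\|_2^2}=1-R^2_{z_j\cdot X_{P\setminus\{j\}}}.
\label{eq:regdiag}
\end{equation}
By Eq.~\eqref{eq:fits} this is $1-(p-1)c_{p-1}$, so $\alpha_R=c_{p-1}=\tau_\rho^2/h_\rho$.

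This proves Eq.~\eqref{eq:alphas}, from which the off-diagonal relations follow. At $\rho=0$ we have $\tau_\rho=0$, and each matrix is $I_p$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:nobias}}\label{app:nobias}

\begin{proof}
The matrices are column-stochastic and, by Proposition~\ref{prop:cs}, symmetric. They are thus doubly stochastic, and Proposition~\ref{prop:expected} gives the expectation. By symmetry every VIF equals
\[
\frac{\tr(\Sigma^{-1})}{p}
=\frac1p\left[\frac1{1+(p-1)\rho}+\frac{p-1}{1-\rho}\right]
=\frac{h_\rho}{[1+(p-1)\rho](1-\rho)}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:shrink}}\label{app:shrink}

\begin{proof}
Each matrix fixes $\mu_p$, and $J_p(\eta-\mu_p)=0$. This gives the first identity in Eq.~\eqref{eq:shrink}, and subtraction gives the second. Let $\rho\neq0$, and write $\lambda_1=1+(p-1)\rho$ and $\lambda_2=1-\rho$. For $1\leq s\leq p-1$,
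\[
pc_s=\frac{(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2}{s\lambda_1+(p-s)\lambda_2}\in(0,1),
\]
since the numerator is positive and less than $\lambda_1+\lambda_2$. The numbers $\alpha_C$, $\alpha_G$, and $\alpha_R$ are the first term, the mean, and the last term of $c_1,\ldots,c_{p-1}$, so $0<1-p\alpha_M<1$. This sequence has at least two terms. By Eq.~\eqref{eq:cs} it is strictly decreasing for $\rho>0$ and strictly increasing for $\rho<0$, which orders the $\alpha_M$. Taking norms in Eq.~\eqref{eq:shrink} orders the distances.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

\begin{proof}
The claim for CorPA follows from $\CorPA_{ij}=R^2_{z_j\cdot X_{\{i\}}}$. For the other two matrices, unit column-sums imply that the mean off-diagonal entry is $\alpha$ exactly when the mean diagonal entry is $1-(p-1)\alpha$.

The derivation of Eq.~\eqref{eq:regdiag} did not use compound symmetry. Averaging it over $j$ shows that the mean diagonal entry of RegPA is $1-(p-1)\bar c_{p-1}$.

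For GDA, set $\bar c_0=\bar c_p=0$ and consider the pairs $(S,j)$ with $|S|=s$. The mean of $R^2_{z_j\cdot X_S}$ over those with $j\notin S$ is $s\bar c_s$ by definition. By Eq.~\eqref{eq:count}, its mean over those with $j\in S$ is $1-(p-s)\bar c_s$. The map $(S,j)\mapsto(S\cup\{j\},j)$ is a bijection from pairs of the first kind with size $s$ to pairs of the second kind with size $s+1$. Averaging $D_j(z_j,X)$ over $j$ therefore gives Eq.~\eqref{eq:diag} with $\bar c_s$ in place of $c_s$. The mean diagonal entry of GDA is thus $1-\sum_{s=1}^{p-1}\bar c_s$.
\end{proof}

\end{document}
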